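# Fair Machine Learning Without Paradoxes

Claude

*Autonomous unpublished manuscript*

## Abstract

When a classifier distributes a limited resource, equalized odds conflicts with two basic axioms of fair division, consistency and population monotonicity. We determine what is possible under other statistical notions of fairness. Our results cover every criterion that forbids favoring one of two equally qualified groups among both its positive and its negative members. For algorithms that respect the order of scores, they cover every exact criterion on confusion matrices.

Under all these criteria, the two axioms force the allocation to be a group-blind, linear-fractional function of the score. One such algorithm is the most efficient on every instance. It multiplies everybody's odds by a common factor, and it is the only algorithm that satisfies the axioms together with the criterion of *treatment equality*. In large populations without large groups, population monotonicity alone approximately forces the same structure. This yields the exact price of statistical fairness without paradoxes: at selection rate $s$, the best achievable guarantee is a fraction $1-(1-s)/(\sqrt{s}+\sqrt{1-s})^2$ of the optimal efficiency, which is about $2\sqrt{s}$ for small $s$.

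## 1 Introduction

An institution that hands out loans, scholarships or places at a school owes two kinds of explanation. It must show the public that its decisions do not disadvantage a protected group. It must also be able to justify each decision to the person affected, which is difficult if her award was cut because a competitor withdrew. Fair machine learning addresses the first demand through statistical criteria. Fair division addresses the second through axioms that exclude such paradoxes.

Gölz, Kahng and Procaccia [5] asked whether both demands can be met, taking *equalized odds* [6] as their criterion. They showed that resource monotonicity comes at no cost. However, consistency leaves only the uniform allocation, and population monotonicity precludes any constant approximation of the optimal fair efficiency. They read these results as evidence against equalized odds.

This leaves a designer without guidance. Another criterion, perhaps one that nobody has proposed yet, might avoid the paradoxes cheaply. Alternatively, the paradoxes might be inherent in comparing groups statistically. Our research question is therefore: *Which statistical notions of fairness can be satisfied without paradoxes, and how efficiently?*

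Our contributions are threefold. First, we characterize all statistically fair algorithms that satisfy the three axioms, and we find that one of them is best. The *odds algorithm* gives an agent who is positive with probability $p$ the share
$$\sigma_\lambda(p):=\frac{\lambda p}{\lambda p+1-p},$$
where $\lambda$ is chosen to exhaust the resource. It equalizes the ratio of false positives to false negatives across groups, a criterion known as *treatment equality* [2]. Any other statistically fair, consistent and population monotonic algorithm is strictly less efficient on *every instance* on which the two differ (Theorem 5). This holds even if the competitor chooses its own criterion.

Second, we show that consistency, the more demanding axiom, is nearly redundant. In large populations in which each group is a small fraction of the whole, population monotonicity by itself prevents any statistically fair algorithm from noticeably outperforming the odds algorithm (Theorem 7).

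Third, we compute the resulting price exactly (Theorem 8). If one applicant in ten can be served, the odds algorithm guarantees $7/16$ of the unconstrained optimum, whereas uniform allocation guarantees $1/10$. No statistically fair, population monotonic algorithm guarantees more than $7/16$ for all numbers of groups. As the resource becomes scarce, the loss is unbounded under every one of our criteria, and it remains so under approximate criteria such as the four-fifths rule (Proposition 9).

The closest work is [5], whose model we adopt. The well-known impossibility theorems of fair classification [3, 10] set statistical criteria against one another on a single population, whereas the axioms studied here relate different populations. Recent bounds on the price of fairness under capacity constraints [1] likewise concern one population at a time. Jain et al. [8] argue on ethical grounds for weighted lotteries; our axioms derive such a lottery and determine its weights.

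The formula $\sigma_\lambda$ is not new. Election analysts use it for recalibration under the name *logit shift* [13], and it resembles the loss-calibrated rationing methods of Moulin and Sethuraman [12]. Our contribution is its characterization and its optimality. We also use Young's idea of representing consistent rules by one-parameter families [14], and our geometric argument is related to the link between convex level sets and hyperplanes in property elicitation [11].

## 2 Our Model

Let $\mathcal G$ be a finite or countable set of at least two groups, and let $P:=\mathbb Q\cap(0,1)$ be the set of *scores*. Each agent $i$ has a group $g_i$ and a score $p_i$. Scores are calibrated, so $p_i$ is the probability that $i$ is positive, for example that she repays a loan. Our impossibility results also apply to algorithms that accept further scores, such as $0$ and $1$, by restriction.

A *population* $I$ is a finite multiset of pairs $(g,p)$, and agents with the same pair form a *bucket*. We write $I+J$ for the multiset sum and $NI$ for $N$ copies of $I$. A population is *over* $H\subseteq\mathcal G$ if all its groups lie in $H$.

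### 2.1 Allocation with Cardinality Constraints

An *allocation* on $I$ is a vector $x\in[0,1]^I$ that is constant on buckets. The share $x_i$ may be an amount of a divisible good or a probability of being selected. The *efficiency* of $x$ is $E(x):=\sum_i p_ix_i$.

An *instance* is a pair $(I,k)$ with $0\le k\le |I|$, and $k/|I|$ is its *selection rate*. An algorithm $\mathcal A$ maps each instance to an allocation $\mathcal A(I,k)$ with sum $k$. We write $\mathcal A_{g,p}(I,k)$ for the share of each agent in bucket $(g,p)$, and $E_{\mathcal A}(I,k)$ for the efficiency. The highest efficiency of any allocation with sum $k$ is $\mathrm{OPT}(I,k)$. For convenience, we set $\mathcal A(I,k):=\mathcal A(I,|I|)$ when $k>|I|$.

### 2.2 Statistical Fairness

The *profile* of a group under $x$ consists of its base rate, true positive rate and false positive rate:
$$\beta:=\frac{\sum p_i}{\sum 1},\qquad r^+:=\frac{\sum p_ix_i}{\sum p_i},\qquad r^-:=\frac{\sum(1-p_i)x_i}{\sum(1-p_i)},$$
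where the sums range over the group. The profile carries the same information as the group's normalized confusion matrix.

A *criterion* is a set of accepted pairs of profiles in $P\times[0,1]^2$. We require that, for any two fixed base rates, the accepted rates form a closed set. An allocation satisfies the criterion if the profiles of every two distinct groups in the population are accepted. Examples are:

- *demographic parity*, which equalizes $\beta r^++(1-\beta)r^-$;
- *equal opportunity*, which equalizes $r^+$;
- *predictive equality*, which equalizes $r^-$;
- *equalized odds*, which equalizes both $r^+$ and $r^-$;
- *treatment equality*, which equalizes the ratio $(1-\beta)r^-:\beta(1-r^+)$, understood in cross-multiplied form.

All five imply the following criterion.

> **Weak parity.** If two groups have the same base rate, then neither has both a strictly higher true positive rate and a strictly higher false positive rate than the other.

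Weak parity is silent on the contested case of unequal base rates. Nevertheless, serving the highest scores first violates it. To see this, let one group have scores $\frac14,\frac34$, let the other have scores $\frac12,\frac12$, and set $k=1$.

To cover other criteria, call a criterion *exact* if every nonempty open subset of $(0,1)^3$ contains two profiles whose pair it rejects. Weak parity is exact, and so is every criterion that implies it. Moreover, let $\phi$ be any continuous statistic on $(0,1)^3$ that is not constant on any nonempty open set. Then equalizing $\phi$ among the groups with profiles in $(0,1)^3$ is an exact criterion. This includes parity of precision, of accuracy and of $F_1$ scores.

Finally, an allocation is *order-preserving* if $p_i\ge p_j$ implies $x_i\ge x_j$ for all agents $i,j$, in the spirit of meritocratic fairness [9].

**Definition.** A *fairness condition* is either

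- (F1) a criterion that implies weak parity, or
- (F2) an exact criterion together with order preservation.

An algorithm is *statistically fair* if there is a fairness condition that all its allocations meet.

On a fixed population, a limit of allocations that meet a fairness condition also meets it.

### 2.3 Fair-Division Axioms

We use the three axioms of [5]. Below, $J\subseteq I$ and $x=\mathcal A(I,k)$.

- *Resource monotonicity:* every share in $\mathcal A(I,k)$ is nondecreasing in $k$.
- *Consistency:* $\mathcal A(J,\sum_{i\in J}x_i)$ is the restriction of $x$ to $J$.
- *Population monotonicity:* $\mathcal A(J,k)$ gives every $i\in J$ at least $x_i$.

The first two axioms together imply the third. We call an algorithm *paradox-free* if it satisfies all three. We will repeatedly use the fact that a few newcomers barely affect a large population.

**Lemma 1.** *Let $\mathcal A$ be population monotonic. For all populations $J,T$, all $N\ge1$ and $K\ge0$, and every bucket $(g,p)$ of $J$,*
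$$0\le \mathcal A_{g,p}(NJ,K)-\mathcal A_{g,p}(NJ+T,K)\le |T|/N.$$

*Proof.* When $T$ arrives, the total amount allocated does not fall, and $T$ receives at most $|T|$. Hence the agents of $NJ$ lose at most $|T|$ together. None of them gains, and each bucket contains at least $N$ of them. □

## 3 Geometric Interpretation of Statistical Fairness

For now, ignore the cardinality constraint and suppose that shares are read off a fixed table, so that agent $i$ receives $f_{g_i}(p_i)$. Which tables are fair on every population? The answer is given by the *Möbius curves*
$$m(p)=\frac{a\,\theta p+b\,(1-p)}{\theta p+1-p},\qquad a,b\in[0,1],\quad\theta>0. \tag{1}$$
They include the constants ($a=b$) and the curves $\sigma_\theta$ ($a=1$, $b=0$). Two Möbius curves that agree at three scores coincide, because the numerator of their difference has degree at most two.

**Theorem 2.** *Let $H$ contain at least two groups, and let $f_g:P\to[0,1]$ for $g\in H$. Suppose that the allocation $x_i=f_{g_i}(p_i)$ meets one fixed fairness condition on every population over $H$. Then all $f_g$ equal the same Möbius curve. Conversely, allocating by a Möbius curve satisfies weak parity on every population.*

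*Proof.* Consider two agents with score $p$, each alone in her group. Their profiles are $(p,f_g(p),f_g(p))$ and $(p,f_h(p),f_h(p))$. Weak parity and order preservation each give $f_g(p)=f_h(p)$. Thus there is a single function $f$.

Let $K\subseteq\mathbb R^3$ be the convex hull of the points
$$v(p):=\big(p,\;pf(p),\;(1-p)f(p)\big),\qquad p\in P.$$
The average of $v$ over a group with profile $(\beta,r^+,r^-)$ is $\Phi(\beta,r^+,r^-):=(\beta,\beta r^+,(1-\beta)r^-)$. The map $\Phi$ is a homeomorphism of $(0,1)\times\mathbb R^2$.

We claim that $K$ lies in a plane. Otherwise, $U:=\Phi^{-1}(\operatorname{int}K)$ is a nonempty open subset of $(0,1)^3$. Take any profile in $U$, with base rate $\beta\in P$, and write its image as a finite convex combination $\sum_j\alpha_jv(p_j)$. The weights lie in the polytope
$$\Big\{\alpha\ge0:\ \sum_j\alpha_j=1,\ \sum_j\alpha_jp_j=\beta\Big\}.$$
This polytope has rational vertices, so its rational points are dense in it. Rational weights describe finite groups. Hence the profile is a limit of profiles of finite groups with base rate exactly $\beta$.

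We can do this for any two profiles in $U$, using two different groups of $H$. By closedness, the criterion accepts every pair of profiles in $U$. This contradicts exactness and proves the claim.

The equation of the plane reads
$$D(p)f(p)=\ell(p)\quad\text{for all }p\in P,$$
where $D(p)=c_1p+c_0(1-p)$ and $\ell$ is affine. Here $D\not\equiv0$, since otherwise $\ell\equiv0$ and the equation is trivial.

Suppose that $D$ has no zero in $[0,1]$. Then we can normalize to $c_0=1$ and $c_1=\theta>0$, and $f$ has the form (1). The numbers $a$ and $b$ are the limits of $f$ at $1$ and $0$, so they lie in $[0,1]$.

Suppose instead that $D$ has a zero $p^*\in[0,1]$. Since $|\ell|\le|D|$ on $P$, and hence on $[0,1]$, we have $\ell=cD$ for a constant $c$. Thus $f=c$ on $P\setminus\{p^*\}$. If $p^*\in P$, compare a single agent of score $p^*$ with a group of two agents of scores $p^*\pm\varepsilon$. Weak parity and order preservation each force $f(p^*)=c$. So $f$ is constant, and thus a Möbius curve.

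For the converse, multiply (1) by its denominator and average over a group. This gives
$$\theta\beta\, r^++(1-\beta)\,r^-=a\theta\beta+b(1-\beta).$$
At a fixed base rate, a higher $r^+$ therefore means a lower $r^-$. □

Among Möbius curves, the curves $\sigma_\lambda$ are the steepest in the following sense.

**Lemma 3.** *Let $m$ be a Möbius curve and $\lambda>0$. Either $m=\sigma_\lambda$, or there is $\tau\in[0,1]$ such that $m(p)>\sigma_\lambda(p)$ for all scores $p<\tau$ and $m(p)<\sigma_\lambda(p)$ for all scores $p>\tau$.*

*Proof.* Write $o=p/(1-p)$, so that $m=(a\theta o+b)/(\theta o+1)$ and $\sigma_\lambda=\lambda o/(\lambda o+1)$. Clearing denominators and dividing by $o$, we see that $m-\sigma_\lambda$ has the sign of
$$\frac bo+(a\theta+b\lambda-\lambda)-(1-a)\theta\lambda\,o.$$
This expression is either strictly decreasing in $o$ or constant. □

## 4 Combining Statistical Fairness with Fair Division Axioms

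An algorithm may adapt to the population in arbitrary ways, so Theorem 2 does not apply to it directly. We show that the axioms nevertheless produce a table, and then compare that table with the odds algorithm.

### 4.1 The Odds Algorithm

For each score $p$, the share $\sigma_\lambda(p)$ increases continuously and strictly from $0$ to $1$ as $\lambda$ runs through $(0,\infty)$. For $0<k<|I|$, there is therefore a unique $\lambda$ with $\sum_i\sigma_\lambda(p_i)=k$, which bisection finds to any desired precision. The *odds algorithm* $\mathcal O$ returns these shares. For $k\in\{0,|I|\}$, it returns the only feasible allocation.

**Proposition 4.** *The odds algorithm is paradox-free and order-preserving, and it satisfies treatment equality.*

*Proof.* Increasing $k$ increases $\lambda$, which gives resource monotonicity. Removing agents together with their shares leaves $\lambda$ unchanged, which gives consistency. Each $\sigma_\lambda$ is increasing. Finally,
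$$(1-p)\,\sigma_\lambda(p)=\lambda\,p\,\big(1-\sigma_\lambda(p)\big). \tag{2}$$
Summing over a group shows that its false positives are $\lambda$ times its false negatives. The cases $k\in\{0,|I|\}$ are immediate. □

Equation (2) can be summed over any set of agents. Treatment equality thus also holds among intersections of groups and other subpopulations, as long as the scores are calibrated on them.

### 4.2 Consistency

Our first main result is that no other choice of criterion or algorithm does better.

**Theorem 5.** *Let $\mathcal A$ be statistically fair, consistent and population monotonic. On every instance $(I,k)$, there is a Möbius curve $m$ such that $\mathcal A$ gives each agent $i$ the share $m(p_i)$. Moreover,*
$$E_{\mathcal A}(I,k)\le E_{\mathcal O}(I,k),$$
*with equality only if $\mathcal A(I,k)=\mathcal O(I,k)$.*

*Proof.* Choose nonempty populations $T_1\subseteq T_2\subseteq\cdots$ such that every population is contained in some $T_j$. Set $N_j:=j|T_j|$ and
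$$x^j:=\mathcal A(N_jI+T_j,\;N_jk).$$
There are countably many buckets. By a diagonal argument, we can pass to a subsequence along which the share of every bucket $(g,p)$ converges to some $f_g(p)$.

This table reproduces $\mathcal A(I,k)$. Indeed, each copy of $I$ receives exactly $k$ in $\mathcal A(N_jI,N_jk)$, so by consistency its shares there are those of $\mathcal A(I,k)$. By Lemma 1, its shares in $x^j$ differ from these by at most $1/j$.

The table also meets the fairness condition of $\mathcal A$ on every population $J$. For large $j$ we have $J\subseteq T_j$, and by consistency the restriction of $x^j$ to $J$ is an output of $\mathcal A$. This restriction meets the condition, and so does the limit. By Theorem 2, the table is a single Möbius curve $m$.

For the efficiency claim, we may assume $0<k<|I|$. Let $\sigma_\lambda$ be the curve used by $\mathcal O$. If $m=\sigma_\lambda$, we are done. Otherwise, take $\tau$ from Lemma 3. Both allocations sum to $k$, so
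$$E_{\mathcal A}(I,k)-E_{\mathcal O}(I,k)=\sum_i(p_i-\tau)\big(m(p_i)-\sigma_\lambda(p_i)\big). \tag{3}$$
Every term with $p_i\ne\tau$ is negative. If all scores equal $\tau$, then both allocations are uniform and coincide. □

Under (F1), we did not assume that the algorithm ignores group membership. The axioms force it to do so. We can also describe all paradox-free fair algorithms, and see what remains of the standard criteria.

**Corollary 6.**

*(a) An algorithm is statistically fair and paradox-free if and only if it has the following form. There are Möbius curves $(m_\kappa)$, indexed by a closed interval, such that $\kappa\mapsto m_\kappa(p)$ is continuous and nondecreasing from $0$ to $1$ for every $p\in P$. On each instance, the algorithm allocates by a curve $m_\kappa$ with $\sum_im_\kappa(p_i)=k$.*

*(b) Among consistent and population monotonic algorithms, only uniform allocation satisfies demographic parity, equal opportunity or predictive equality. Only the odds algorithm satisfies treatment equality.*

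*Proof.* (a) Given such a family, a suitable $\kappa$ exists by continuity, and all suitable $\kappa$ give the same allocation by monotonicity. Resource monotonicity and consistency follow as in Proposition 4. Weak parity follows from Theorem 2.

Conversely, let $\mathcal A$ be statistically fair and paradox-free. Fix a population $I_0$ of three agents with distinct scores. For $\kappa\in[0,3]$, let $m_\kappa$ be the unique Möbius curve describing $\mathcal A(I_0,\kappa)$.

Given $I$, run $\mathcal A$ on $(I_0+I,K)$ as $K$ grows from $0$ to $|I|+3$. All shares are nondecreasing in $K$, and they are continuous because they sum to $K$. Let $\kappa(K)$ be the total given to $I_0$. By consistency, the Möbius curve used at $K$ agrees with $m_{\kappa(K)}$ at three scores, so it equals $m_{\kappa(K)}$. For some $K$, the population $I$ receives exactly $k$, and consistency shows that $m_{\kappa(K)}$ describes $\mathcal A(I,k)$. Taking $I$ to be one agent of score $p$ shows that $\kappa\mapsto m_\kappa(p)$ is nondecreasing and onto $[0,1]$, hence continuous.

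(b) The curve $m$ in the proof of Theorem 5 meets the algorithm's criterion on every population, in particular on two singleton groups with arbitrary scores. Under each of the first three criteria, $m$ is therefore constant. For treatment equality, assume $0<k<|I|$. Then $m$ is neither identically $0$ nor identically $1$, so by (1) it takes values in $(0,1)$. The criterion says that $(1-p)m(p)/\big(p(1-m(p))\big)$ is a constant $\lambda$, that is, $m=\sigma_\lambda$. □

### 4.3 Population Monotonicity

Consistency extends a criterion to all subpopulations, and one might be willing to give it up. Population monotonicity is harder to abandon, since it says only that nobody is harmed when a competitor leaves. Our second main result shows that dropping consistency gains little when no group is a large part of the population.

Each allocation $\mathcal A(NI,Nk)$ can be read, bucket by bucket, as an allocation on $I$ with sum $k$. We call any limit point of these allocations as $N\to\infty$ a *large-population limit* of $\mathcal A$ at $(I,k)$. At least one exists by compactness.

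**Theorem 7.** *There is an absolute constant $C$ with the following property. Let $\mathcal A$ be statistically fair and population monotonic. Let $(I,k)$ have $n$ agents, at most $wn$ of them in any one group, where $0<w\le1$. Put $\eta:=C\sqrt{w\ln(2/w)}$. Then, for every large-population limit $x$, there is a Möbius curve $m$ with*
$$\sum_ip_i(1-p_i)\,|x_i-m(p_i)|\le\eta n, \tag{4}$$
*and*
$$E(x)\le E_{\mathcal O}(I,k)+2\eta^{1/3}n. \tag{5}$$

The bounds do not depend on the criterion, the algorithm or the number of distinct scores.

*Proof sketch.* The formal proof is in Appendix A. We remove a few groups and replace them with test groups of negligible size. As the test groups grow, their shares can only fall. They therefore converge to a limit that does not depend on the composition of the test groups. This limit is a table, and Theorem 2 shows that it is a Möbius curve $m$.

Population monotonicity makes $m$ an upper bound on the original shares of the removed groups. Möbius curves have few parameters, so we can choose the removed groups such that any curve bounding their shares bounds nearly everybody's. Finally, no remaining group can lie substantially below $m$, since a test group with the same scores would be favored over it. □

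## 5 The Price of Avoiding Paradoxes

We now determine how much efficiency can be guaranteed. For $s\in(0,1)$, define
$$\rho(s):=1-\frac{1-s}{\big(\sqrt s+\sqrt{1-s}\big)^2}.$$

**Theorem 8.**

*(a) On every instance with selection rate $s\in(0,1)$, we have $E_{\mathcal O}\ge\rho(s)\,\mathrm{OPT}$.*

*(b) Let $\mathcal A$ be statistically fair and population monotonic. Suppose that $\mathcal A$ is consistent or that $\mathcal G$ is infinite. For every rational $s\in(0,1)$ and every $\varepsilon>0$, there is an instance with selection rate $s$ on which $E_{\mathcal A}\le(\rho(s)+\varepsilon)\,\mathrm{OPT}$. All groups in this instance have the same multiset of scores.*

In the instances of part (b), the unconstrained optimum gives all groups the same profile. It thus satisfies equalized odds and every other criterion that accepts identical profiles. The loss is therefore also a loss relative to the best fair allocation, which is the benchmark of [5].

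| Selection rate $s$ | 1% | 10% | 20% | 50% |
|---|---|---|---|---|
| Guarantee of uniform allocation | 1% | 10% | 20% | 50% |
| Optimal guarantee $\rho(s)$ | 17.4% | 43.75% | 55.6% | 75% |

*Proof.* We begin with an identity. For $u\in[s,1)$, set
$$v:=\frac{s(1-u)}{1-s},\qquad F(u):=u+(1-u)\,\frac{v(1-u)}{u(1-v)}.$$
Substituting $t:=(1-u)/u$ and completing the square gives
$$F(u)=\frac{st^2-st+1-s}{1-s+(1-2s)t}=\rho(s)+\frac{s\,(t-t^*)^2}{1-s+(1-2s)t},\qquad t^*:=\frac{1-s}{s+\sqrt{s(1-s)}}.$$
The denominator equals $(1-s)(1-v)/u>0$, and $0<t^*<(1-s)/s$. Hence $F$ has minimum $\rho(s)$, attained at a point of $(s,1)$.

(a) Let $n=|I|$ and $\rho=\rho(s)$, and let $x_i=\sigma_\lambda(p_i)$ be the output of $\mathcal O$. The inverse of $\sigma_\lambda$ is $\pi(y):=y/(y+\lambda(1-y))$. For $c\in[0,1]$, the function $h_c(y):=(y-c)\pi(y)$ is convex on $[0,1]$, because
$$h_c''(y)=\frac{2\lambda\,(c+\lambda(1-c))}{(y+\lambda(1-y))^3}>0.$$

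Let $z$ be the optimal allocation, which serves agents in order of decreasing score. Put
$$u:=\frac1k\sum_iz_ix_i,\qquad v:=\frac1{n-k}\sum_i(1-z_i)x_i.$$
Since $x$ is order-preserving, $0<v\le u<1$. Also $(n-k)v=k(1-u)$, so $v$ is as in the identity above and $u\ge s$. By Jensen's inequality,
$$\begin{aligned}E_{\mathcal O}-\rho\,\mathrm{OPT}&=\sum_iz_ih_\rho(x_i)+\sum_i(1-z_i)h_0(x_i)\\&\ge k\,h_\rho(u)+(n-k)\,h_0(v)=k\,\pi(u)\Big[u+(1-u)\frac{\pi(v)}{\pi(u)}-\rho\Big].\end{aligned}$$
The map $\pi$ divides all odds by $\lambda$, so
$$\frac{\pi(v)}{\pi(u)}=\frac{v(1-u)}{u(1-v)}\cdot\frac{1-\pi(v)}{1-\pi(u)}. \tag{6}$$
The last factor is at least $1$. The bracket is thus at least $F(u)-\rho\ge0$.

(b) Choose a rational $u\in(s,1)$ with $F(u)<\rho(s)+\varepsilon/2$, and let $\lambda$ be a large integer. Consider $G\ge2$ identical groups, in each of which a fraction $s$ of the agents has score $\pi(u)$ and the rest have score $\pi(v)$. At selection rate $s$, the odds algorithm gives these agents $u$ and $v$, respectively. Hence
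$$E_{\mathcal O}/\mathrm{OPT}=u+(1-u)\,\pi(v)/\pi(u).$$
By (6), this tends to $F(u)$ as $\lambda\to\infty$. Fix $\lambda$ such that the ratio is below $\rho(s)+\varepsilon/2$.

If $\mathcal A$ is consistent, Theorem 5 finishes the proof with $G=2$. Otherwise, apply Theorem 7 with $w=1/G$. The quantity $\mathrm{OPT}/n=s\pi(u)$ does not depend on $G$, so for large $G$ the error in (5) is less than $\frac\varepsilon2\mathrm{OPT}$. Every large-population limit then has efficiency below $(\rho(s)+\varepsilon)\mathrm{OPT}$, and some replica $(NI,Nk)$ is the required instance. □

Finally, the square-root behavior does not depend on exact equalities or on having many groups. For $\gamma\ge1$, say that an allocation satisfies *$\gamma$-weak parity* if no group has both rates more than $\gamma$ times those of another group with the same base rate. The four-fifths rule for selection rates implies this with $\gamma=5/4$. We prove the following in Appendix B.

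**Proposition 9.** *Let $\mathcal A$ be population monotonic and satisfy $\gamma$-weak parity.*

*(a) If $\mathcal A$ is consistent, then $E_{\mathcal A}\le(1+\gamma^2)E_{\mathcal O}$ on every instance.*

*(b) For every rational $s\in(0,1)$ and every $\varepsilon>0$, there is an instance with two identical groups and selection rate $s$ on which $E_{\mathcal A}\le\big(2\sqrt{2\gamma s/(1-s)}+\varepsilon\big)\mathrm{OPT}$.*

## 6 Discussion

The conflict found in [5] has two parts. One is shared by all the criteria we consider: population monotonicity limits the guaranteed fraction of optimal efficiency to the order of $\sqrt s$. The other can be avoided. Under the axioms, equalized odds, equal opportunity and demographic parity all collapse to uniform allocation, whereas treatment equality attains the best possible efficiency on every instance.

This gives an axiomatic reason to consider treatment equality, but it does not settle which criterion is right for an application. The odds algorithm does not equalize error rates, it relies on calibrated scores, and for indivisible goods it requires a lottery.

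Two questions remain open. Under population monotonicity alone and a fixed number of groups, we determine the best guarantee only up to a constant factor. We also do not know the optimal dependence on $w$ in Theorem 7.

# Appendix

## A Formal Proof of Theorem 7

Fix $\mathcal A$, $(I,k)$ and a large-population limit $x$. We first extract a Möbius curve from population monotonicity.

**Lemma 10.** *Let $H$ be a set of at least two groups. Write $I=I_H+R$, where $I_H$ consists of the agents whose group is in $H$. There are a Möbius curve $m$ and an allocation $y$ on $R$ such that:*

1. *$x_i\le m(p_i)$ for all $i\in I_H$.*
2. *$y_i\ge x_i$ for all $i\in R$, and $\sum_{i\in R}(y_i-x_i)\le|I_H|$.*
3. *For every population $J$ over $H$, allocating by $y$ on $R$ and by $m$ on $J$ meets the fairness condition of $\mathcal A$ on $R+J$.*

*Proof.* Start from a sequence of values $N$ along which $\mathcal A(NI,Nk)\to x$. There are countably many populations $T$ over $H$, including the empty one. Pass to a subsequence along which, for each such $T$, the allocation $\mathcal A(NR+T,Nk)$ converges bucket by bucket to an allocation $z^T$ on $R+T$.

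Set $y:=z^\emptyset$. Population monotonicity gives $y\ge x$ on $R$. Since $\sum_Ry_i\le k=\sum_Ix_i$, item 2 follows.

By Lemma 1, $z^T=y$ on $R$ for every $T$. Furthermore, $R$ and $T$ have no group in common, so replicating $R$ changes no profile. Hence every $z^T$ meets the fairness condition on $R+T$.

For $g\in H$ and $p\in P$, define
$$f_g(p):=\inf\{z^T_{g,p}:\ T\text{ is over }H\text{ and contains }(g,p)\}.$$
By population monotonicity, $z^T_{g,p}$ is nonincreasing in $T$. Call a sequence $(T_j)$ of populations over $H$ *exhaustive* if every population over $H$ is contained in all but finitely many $T_j$. Along any exhaustive sequence, $z^{T_j}_{g,p}\to f_g(p)$.

Now fix $J$ over $H$. We construct an exhaustive sequence that resembles $J$. Start from any exhaustive sequence $(U_j)$ of nonempty populations. Enlarge each $U_j$ so that every group it shares with $J$ has the same base rate as in $J$. This is always possible: a group of size $d$ with score sum $\Sigma$ attains base rate $\beta$ when we add $e$ agents of score $\beta+(\beta d-\Sigma)/e$, and this score lies in $P$ for large $e$. Put
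$$T_j:=U_j+(j|U_j|)\,J.$$

Each group of $J$ has the same base rate in $T_j$ as in $J$, and the fraction of its members that come from $U_j$ tends to zero. Moreover, $z^{T_j}\to f$ on the finitely many buckets of $J$. The profile of such a group under $z^{T_j}$ therefore converges to its profile in $J$ under the table $f$. Criteria are closed at fixed base rates, and order preservation passes to limits. So allocating by $y$ on $R$ and by $f$ on $J$ meets the fairness condition.

In particular, $f$ meets the condition on every population over $H$. By Theorem 2, it is a single Möbius curve $m$. This proves item 3.

For item 1, let $(g,p)$ be a bucket of $I_H$, and let $T$ over $H$ contain it. Lemma 1 and population monotonicity give
$$\mathcal A_{g,p}(NI,Nk)-\frac{|T|}N\le\mathcal A_{g,p}(NI+T,Nk)\le\mathcal A_{g,p}(NR+T,Nk).$$
Let $N\to\infty$ along the subsequence, and then take the infimum over $T$. □

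We also use the $\varepsilon$-net theorem [7]. For a family of subsets of an $n$-element set with VC dimension bounded by a constant, and for $0<\varepsilon\le\frac12$, it provides a set of $O(\varepsilon^{-1}\ln\varepsilon^{-1})$ elements that meets every member of the family with more than $\varepsilon n$ elements. We apply it as in sampling algorithms for linear programming [4]: a solution that satisfies a few well-chosen constraints violates few of the others.

*Proof of Theorem 7.* Put $\varepsilon:=\sqrt{w\ln(2/w)}$, and take $C\ge2$. Both claims are trivial if $\eta\ge1$. We may thus assume $\eta<1$, and hence $\varepsilon\le\frac12$. Write $(t)_+:=\max\{t,0\}$ and $q_i:=p_i(1-p_i)$.

**Choosing the groups.** For a Möbius curve $m$, let $B_m:=\{i\in I:x_i>m(p_i)\}$. By (1), membership in $B_m$ is an affine inequality in the point $(p_i,\,p_ix_i,\,(1-p_i)x_i)\in\mathbb R^3$. The sets $B_m$ therefore have VC dimension at most $4$.

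Let $S$ be an $\varepsilon$-net for these sets. Let $H$ consist of the groups of the agents in $S$, enlarged if necessary to contain two groups. Since $\ln\varepsilon^{-1}\le\ln(2/w)$,
$$|I_H|\le(|S|+2)\,wn=O(\varepsilon n).$$
Define $\delta$ by $\delta n:=\varepsilon n+|I_H|$. For a sufficiently large absolute constant $C$, we have $4\delta\le\eta$.

**Shares above the curve.** Take $m$ and $y$ from Lemma 10, and write $m_i:=m(p_i)$. By item 1, $B_m$ is disjoint from $S$. Hence $|B_m|\le\varepsilon n$, and
$$\sum_{i\in I}(x_i-m_i)_+\le\varepsilon n. \tag{7}$$
Together with item 2, this gives $\sum_{i\in R}(y_i-m_i)_+\le\delta n$.

**Shares below the curve.** Let $R_g$ be the members of a group $g$ in $R$. Apply item 3 with $J$ a copy of $R_g$ relabeled as a group in $H$. Under (F2), order preservation gives $y_i=m_i$ on $R_g$. Under (F1), the copy cannot have both rates strictly higher than the original. In either case,
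$$\sum_{i\in R_g}p_i(m_i-y_i)\le0\qquad\text{or}\qquad\sum_{i\in R_g}(1-p_i)(m_i-y_i)\le0.$$
The weights $p_i$ and $1-p_i$ both lie between $q_i$ and $1$, so
$$\sum_{i\in R_g}q_i(m_i-y_i)_+\le\sum_{i\in R_g}(y_i-m_i)_+.$$
Summing over the groups of $R$ and using item 2, we obtain
$$\sum_{i\in I}q_i(m_i-x_i)_+\le|I_H|+\sum_{i\in R}q_i(m_i-y_i)_++\sum_{i\in R}(y_i-x_i)\le3\delta n.$$
Adding (7) proves (4).

**Efficiency.** Assume $0<k<n$, since otherwise (5) is trivial. Let $\sigma_i:=\sigma_\lambda(p_i)$ be the output of $\mathcal O$, and put $\Delta:=E(x)-E_{\mathcal O}(I,k)$.

If $\lambda\ge\eta^{-1/3}$, then (2) gives
$$\Delta\le\sum_ip_i(1-\sigma_i)=\frac1\lambda\sum_i(1-p_i)\sigma_i\le\eta^{1/3}n.$$

If $\lambda<\eta^{-1/3}$, take $\tau$ from Lemma 3, or any $\tau\in[0,1]$ if $m=\sigma_\lambda$. As in (3),
$$\Delta=\sum_i(p_i-\tau)(x_i-\sigma_i).$$
When $p_i>\tau$, we have $\sigma_i\ge m_i$, so the $i$th term is at most $(x_i-m_i)_+$. By (7), these terms total at most $\eta n$.

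When $p_i<\tau$, we have $\sigma_i\le m_i$. Using (2), the $i$th term is at most
$$(1-p_i)(\sigma_i-x_i)_+\le\min\big\{\lambda p_i,\;(1-p_i)(m_i-x_i)_+\big\}\le\sqrt{\lambda\,q_i(m_i-x_i)_+}.$$
By the Cauchy–Schwarz inequality and (4), these terms total at most $n\sqrt{\lambda\eta}\le\eta^{1/3}n$. Since $\eta<1$, we conclude that $\Delta\le2\eta^{1/3}n$. □

## B Proof of Proposition 9

Write $o(p):=p/(1-p)$. For scores $\xi<q<p$, let $T$ be a single group in which a fraction $\alpha:=(q-\xi)/(p-\xi)$ of the agents has score $p$ and the rest have score $\xi$. Its base rate is $q$. If its agents of score $p$ receive $z$ each, then both its rates are at least $z\alpha(1-p)/(1-q)$.

Suppose that another group consists only of agents of score $q$, who receive at most $c$ each. Then $\gamma$-weak parity gives
$$z\le\gamma c\,\frac{1-q}{\alpha(1-p)}. \tag{8}$$
As $\xi\to0$, the right-hand side tends to $\gamma c\,o(p)/o(q)$.

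**Part (a).** Fix $(I,k)$ with $0<k<|I|$. The construction in the proof of Theorem 5 gives a table $(f_g)$ that reproduces $x=\mathcal A(I,k)$ and satisfies $\gamma$-weak parity on every population.

For $g\ne h$ and $q<p$, inequality (8) gives $f_g(p)\le\gamma f_h(q)\,o(p)/o(q)$. Comparing two singleton groups gives $f_h(q)\le\gamma f_g(q)$. Hence, whether or not $g=h$,
$$f_g(p)\le\gamma^2f_h(q)\,o(p)/o(q).$$

Let $\sigma_i=\sigma_\lambda(p_i)$ be the output of $\mathcal O$. Since $x$ and $\sigma$ have the same sum, some agent $j$ has $x_j\le\sigma_j$. Choose one with the lowest score, and call this score $\tau$. Then $x_j\le\lambda o(\tau)$, so every agent with $p_i>\tau$ has
$$x_i\le\min\{1,\gamma^2\lambda o(p_i)\}\le(1+\gamma^2)\frac{\lambda o(p_i)}{1+\lambda o(p_i)}=(1+\gamma^2)\sigma_i.$$
Every agent with $p_i<\tau$ has $x_i>\sigma_i$. Therefore
$$E_{\mathcal A}-E_{\mathcal O}=\sum_i(p_i-\tau)(x_i-\sigma_i)\le\gamma^2\sum_{p_i>\tau}(p_i-\tau)\sigma_i\le\gamma^2E_{\mathcal O}.$$

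**Part (b).** Put $c:=2s/(1-s)$. We may assume $\gamma c<1/4$, since the claim is otherwise trivial. Let $I$ have two identical groups $g$ and $h$. In each, a fraction $s$ of the agents has score $p$ and the rest have score $q<p$. Set $k=s|I|$.

Let $L$ be the agents of score $q$ in group $h$, and label the test group $T$ as $g$. In $\mathcal A(NL+T,Nk)$, each member of $NL$ receives at most $k/|L|=c$. Thus (8) bounds the share of bucket $(g,p)$ there. By population monotonicity, the same bound holds in $\mathcal A(NI+T,Nk)$. Applying Lemma 1 and then letting $\xi\to0$ gives
$$\limsup_{N\to\infty}\mathcal A_{g,p}(NI,Nk)\le\gamma c\,o(p)/o(q).$$
The same argument applies to bucket $(h,p)$.

The agents of score $q$ contribute at most $Nkq$ to the efficiency, and $\mathrm{OPT}(NI,Nk)=Nkp$. Hence
$$\limsup_{N\to\infty}\frac{E_{\mathcal A}(NI,Nk)}{\mathrm{OPT}(NI,Nk)}\le\gamma c\,\frac{o(p)}{o(q)}+\frac qp.$$
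Let $p\to0$ and $q/p\to\sqrt{\gamma c}$. The right-hand side tends to $2\sqrt{\gamma c}$, as required. □
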